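# An inverse Ackermann law for radial uniformly convex functions on UMD spaces and Banach lattices

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In 1994, Shioji [16] gave sufficient conditions for a *radial* function $x\mapsto\varphi(\|x\|)$ to be uniformly convex, or uniformly smooth, on a whole normed space. He deduced the theorem of Xu [18] that, for $p\ge2$, the function $\|\cdot\|^p$ is uniformly convex exactly when the modulus of convexity has power type $p$. For a fixed norm, Borwein and Vanderwerff [6] later found a necessary and sufficient condition on $\varphi$.

There remains the question of what is lost by using radial functions at all. Suppose that a Banach space carries a continuous uniformly convex function of growth $O(\|x\|^p)$. How slowly can a radial one grow, if any equivalent norm is allowed? For $p=2$, Borwein, Guirao, Hájek and Vanderwerff [5] proved that nothing is lost.

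For $p>2$, such a function gives equal-norm cotype $p$. This implies every cotype larger than $p$ (see Mascioni [12]), but Tzafriri [17] showed that it does not imply cotype $p$. Decreasing rearrangement bounds the cotype $p$ constant on $n$ vectors by $O((\log n)^{1/p})$. The same rearrangement, with the renorming theorems of Figiel [8] and of García-Lirola and Raja [9], gives radial functions of growth $t^p(\log t)^{1+\varepsilon}$ on Banach lattices and UMD spaces.

Here we determine the true loss for these two classes. Let $p>2$ and let $\alpha$ be the inverse Ackermann function. We prove that a UMD space or Banach lattice carrying a function as above carries, after renorming, a radial uniformly convex function with
$$\varphi(t)\le t^p\,b^{\alpha(t)}$$
for some constant $b$. Conversely, for each $b\ge2$ we construct such a space, UMD and with an unconditional basis, on which every radial uniformly convex function, for every equivalent norm, satisfies
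$$\sup_{1\le t\le T}\frac{\varphi(t)}{t^p}\ge c\,b^{\alpha(T)}$$
for some $c>0$ and all large $T$. Thus a nondecreasing loss factor $L$ suffices throughout these classes if and only if $\log L(t)/\alpha(t)\to\infty$. The same criterion holds for uniformly smooth convex functions growing at least like $\|x\|^q$, $1<q<2$. We make no renorming claim outside these two classes.

The underlying cotype estimate holds in every Banach space. If the equal-norm cotype $p$ constant is $K$, then the cotype $p$ constant on $n$ vectors is at most $(4K)^{\alpha(n)+1}$. For large $K$ and then large $n$, our examples give the lower bound $\frac12(K/c_p)^{\alpha(n)-3}$, where $c_p$ depends only on $p$.

Growth of this kind is known near Hilbert space, from Bellenot's work on Tsirelson's space [4], from Nielsen and Tomczak-Jaegermann [13] on weak Hilbert lattices, and from Johnson and Naor [10]. Our example borrows the repeated averages of [2] and the weighted sums of Schreier-type norms of [1, 7]. We replace Schreier sets by weights satisfying a quadratic constraint, and this gives the UMD property.

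## 2 The Ackermann hierarchy

We write $A^{(m)}$ for the $m$-fold iterate of a map $A$. For positive integers $k$ and $m$, put
$$A_1(m)=2m,\qquad A_{k+1}(m)=A_k^{(m)}(1).$$
By induction, $A_k$ is increasing, $A_k(1)=2$, $A_k(2)=4$ and $A_{k+1}(m)\ge2^m\ge2m$. Define
$$a_k=A_k(3),\qquad \alpha(t)=\min\{k\ge1:a_k>t\}\quad(t\ge0).$$
The sequence $(a_k)$ begins $6,8,16,65536$, and $a_{k+2}=A_{k+1}(4)=A_k(a_{k+1})$. Hence
$$a_{k+1}\ge2^{a_k}\quad(k\ge3),\qquad \alpha(2^t)\le\alpha(t)+1\quad(t\ge8).\tag{2.1}$$
In particular $a_k\ge2^k$, and for fixed $b$ the function $b^{\alpha(t)}$ grows more slowly than every iterate of the logarithm.

We also need $F_0(m)=m+1$ and $F_{k+1}(m)=F_k^{(m)}(m)$. We have $2F_k(m)\le A_k(2m)$ for $k\ge1$. This is an equality for $k=1$, and the inductive step is
$$2F_k^{(m)}(m)\le A_k^{(m)}(2m)\le A_k^{(m)}\big(A_k^{(m)}(1)\big)=A_{k+1}(2m).$$
So, for fixed $M$ and all large $k$,
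$$F_k(M)\le A_k(a_{k+1})=a_{k+2}.\tag{2.2}$$

## 3 Preliminaries

Banach spaces are real and of dimension at least two, and $p>2$ is fixed. As in [16], $E^\#$ is the dual of $E$ and $f^\#$ is the conjugate of $f$. The modulus of convexity of a norm is
$$\delta(\varepsilon)=\inf\Big\{1-\Big\|\frac{x+y}2\Big\|:\|x\|,\|y\|\le1,\ \|x-y\|\ge\varepsilon\Big\}.$$
A convex function $f$ is *uniformly convex* if for every $\varepsilon>0$ there is $\eta>0$ such that
$$f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-\eta\quad\text{whenever }\|x-y\|\ge\varepsilon.$$
A continuous convex function $f:E\to\mathbb R$ is *uniformly smooth* if $f(x+u)+f(x-u)-2f(x)=o(\|u\|)$ as $u\to0$, uniformly in $x\in E$. Both notions always refer to the whole space.

We say that $E$ has *property* $(G_p)$ if it carries a continuous uniformly convex function $f$ with $f(x)\le C(1+\|x\|^p)$ for some $C$. Such a space is superreflexive [5].

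Let $r_1,r_2,\dots$ be independent uniform random signs, and put
$$R(x_1,\dots,x_n)=\mathbb E\Big\|\sum_{i=1}^nr_ix_i\Big\|.$$
Deleting vectors does not increase $R$. Let $C_p(E,n)$ and $K_p(E)$ be the least constants in
$$\Big(\sum_{i=1}^n\|x_i\|^p\Big)^{1/p}\le C_p(E,n)\,R(x_1,\dots,x_n),\qquad n^{1/p}\min_i\|x_i\|\le K_p(E)\,R(x_1,\dots,x_n),$$
where the second inequality is required for all $n$. Then $K_p(E)\ge1$, and $K_p(E)<\infty$ means that $E$ has equal-norm cotype $p$.

The space $E$ is *UMD* if there is $\beta$ such that changing the signs of the differences of a finite $E$-valued martingale multiplies the $L_p$ norm of their sum by at most $\beta$. The spaces $\ell_s$, $1<s<\infty$, are UMD. The property passes to isomorphic spaces, finite sums, subspaces, quotients, duals and $\ell_p(E)$, and it implies superreflexivity; see [15]. For Banach lattices and the inequalities of Khintchine and Kahane we refer to [11].

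We use three known results.

**PROPOSITION 1** (Borwein and Vanderwerff [6]). Let $\varphi:[0,\infty)\to[0,\infty)$ be convex and nondecreasing. Then $\varphi(\|\cdot\|)$ is uniformly convex if and only if $\varphi$ is uniformly convex on $[0,\infty)$, $\delta$ is positive on $(0,2]$, and
$$\liminf_{t\to\infty}\,t\,\varphi'_+(t)\,\delta(\varepsilon/t)>0\quad\text{for every }\varepsilon>0.$$

**PROPOSITION 2** (Figiel [8]; García-Lirola and Raja [9]). Let $E$ be a superreflexive Banach lattice or a UMD space. Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing, and suppose that $\sum_ig(\|x_i\|)$ is bounded over all finite families with $R(x_1,\dots,x_n)\le1$. Then there are $c>0$ and an equivalent norm on $E$ with $\delta(\varepsilon)\ge c\,g(c\varepsilon)$ for $0<\varepsilon\le1$.

**PROPOSITION 3** (Azé and Penot [3]; see also [16, Theorem 1] and [19, §3.5]). Let $f:E\to\mathbb R$ be continuous and convex. If $f$ is uniformly convex, then $f^\#$ is finite and uniformly smooth. If $f$ is uniformly smooth, then $f^\#$ is uniformly convex on its domain.

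## 4 Equal-norm cotype and cotype

In this section $E$ is any Banach space with $K=K_p(E)<\infty$. Put $\kappa=(2K)^{-p}\le1/4$. Fix $x_1,\dots,x_n\in E$, and for $I\subset\{1,\dots,n\}$ write
$$\xi_i=\|x_i\|^p,\qquad \xi(I)=\sum_{i\in I}\xi_i,\qquad \nu(I)=R(x_i:i\in I)^p.$$
We call $\xi(I)$ the mass of $I$. The set function $\nu$ is monotone, and $\nu(\{i\})=\xi_i$. The first lemma is the standard blocking argument for Rademacher averages.

**LEMMA 1.** If $I_1,\dots,I_m$ are disjoint subsets of $I$, then $\nu(I)\ge\kappa m\min_j\nu(I_j)$.

PROOF. For $y_1,\dots,y_m\in E$, the $j$-th largest of their norms is at most $Kj^{-1/p}R(y_1,\dots,y_m)$. Summing over $j$ gives
$$\sum_j\|y_j\|\le2Km^{1-1/p}R(y_1,\dots,y_m).$$
Apply this to $y_j=\sum_{i\in I_j}r_ix_i$ and take expectations. Multiplying each block by a further sign does not change the distribution of the sum, so
$$\sum_j\nu(I_j)^{1/p}\le2Km^{1-1/p}\nu(I)^{1/p}.$$
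The assertion follows. □

Lemma 1 is efficient when the blocks have comparable size. The next lemma shows that each further use of it enlarges the admissible range of sizes by one level of the hierarchy.

**LEMMA 2.** Let $k,m$ be positive integers and let $\sigma>0$. Suppose that
$$\frac{\sigma}{A_k(m)}<\xi_i\le\frac\sigma m\quad(i\in I),\qquad \xi(I)\ge3^k\sigma.$$
Then $\nu(I)\ge\kappa^k\sigma$.

PROOF. We use induction on $k$, for all $m$, $\sigma$ and $I$ at once. If $k=1$, then $I$ has at least $3m$ elements, each of mass greater than $\sigma/(2m)$. Lemma 1 applied to singletons gives the result.

Assume the lemma for $k$, and let $I$ satisfy the hypotheses for $k+1$. Put $\tau=\sigma/m$ and $u_j=A_k^{(j)}(1)$. Since $u_0=1$ and $u_m=A_{k+1}(m)$, the set $I$ is the disjoint union of the $m$ sets
$$I_j=\Big\{i\in I:\frac\tau{A_k(u_j)}<\xi_i\le\frac\tau{u_j}\Big\},\qquad0\le j<m.$$
From each $I_j$ remove, as long as possible, a minimal subset $G$ with $\xi(G)\ge3^k\tau$. Minimality gives $\xi(G)\le(3^k+1)\tau\le2\cdot3^k\tau$.

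The indices left over have total mass less than $m3^k\tau=3^k\sigma$. The removed sets therefore have total mass at least $2\cdot3^k\sigma$, so there are at least $m$ of them. The inductive hypothesis, with $u_j$ and $\tau$ in place of $m$ and $\sigma$, gives $\nu(G)\ge\kappa^k\tau$ for each of them. By Lemma 1,
$$\nu(I)\ge\kappa m\cdot\kappa^k\tau=\kappa^{k+1}\sigma.\quad\square$$

**THEOREM 1.** Let $p>2$ and let $E$ be a Banach space with $K=K_p(E)<\infty$. Then
$$C_p(E,n)\le(4K)^{\alpha(n)+1}\quad\text{for all }n.$$
Moreover, put $b=6(2K)^p$, $g(0)=0$ and $g(t)=t^pb^{-\alpha(t^{-p})}$ for $t>0$. Then $R(x_1,\dots,x_n)\le1$ implies $\sum_ig(\|x_i\|)\le b$.

PROOF. Let $R(x_1,\dots,x_n)\le1$. Every $\xi_i$ is at most $1$, and by Lemma 1 at most $3/\kappa$ of them exceed $1/3$.

Fix $k\ge1$. Divide $\{i:1/a_k<\xi_i\le1/3\}$ into sets $G$ with $3^k\le\xi(G)\le3^k+1$ and a remainder of mass less than $3^k$. Lemma 2, with $m=3$ and $\sigma=1$, gives $\nu(G)\ge\kappa^k$. By Lemma 1 there are at most $\kappa^{-k-1}$ such sets. Hence
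$$\sum_{\xi_i>1/a_k}\xi_i\le\frac3\kappa+\frac{3^k+1}{\kappa^{k+1}}+3^k\le\Big(\frac3\kappa\Big)^{k+1}.\tag{4.1}$$
If $k=\alpha(n)$, the remaining indices have mass at most $n/a_k<1$. Thus
$$\sum_i\xi_i\le(4/\kappa)^{k+1}\le(4K)^{p(k+1)},$$
and the first assertion follows by homogeneity.

Finally, $\alpha(1/\xi_i)=k$ implies $\xi_i>1/a_k$. Since $b=6/\kappa$, (4.1) gives
$$\sum_ig(\|x_i\|)\le\sum_{k\ge1}b^{-k}(3/\kappa)^{k+1}=3/\kappa\le b.\quad\square$$

## 5 Construction of extremal UMD spaces

Fix a real number $b\ge2$ and an integer $M\ge4b^2$, and let $\Gamma=\{M,M+1,\dots\}$. We define partitions $\mathcal P_k$ of $\Gamma$ into finite intervals. The partition $\mathcal P_0$ consists of singletons. The members of $\mathcal P_{k+1}$ are formed from left to right: a member with least element $m$ is the union of $m$ consecutive members of $\mathcal P_k$. By induction, a member of $\mathcal P_k$ with least element $m$ is the integer interval $[m,F_k(m))$.

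Define weights on $\Gamma$ by
$$\lambda_0(i)=1,\qquad\lambda_{k+1}(i)=\frac{\lambda_k(i)}{\min D}\quad(i\in D\in\mathcal P_{k+1}).$$
Then
$$\sum_{i\in D}\lambda_k(i)=1\quad(D\in\mathcal P_k),\qquad\lambda_{k+1}\le\frac{\lambda_k}M,\qquad i^{-k}\le\lambda_k(i)\le1.\tag{5.1}$$
Let $W_k$ be the set of functions $w:\Gamma\to[0,1]$ with $\sum_i\lambda_k(i)w(i)^2\le2$. For finitely supported $x:\Gamma\to\mathbb R$, put
$$Q_k(x)=\sup_{w\in W_k}\Big(\sum_iw(i)|x(i)|^p\Big)^{1/p},\qquad\|x\|=\Big(\sum_{k=0}^\infty b^{-k}Q_k(x)^p\Big)^{1/p}.$$
Each $Q_k$ is a norm with $\|x\|_{\ell_\infty}\le Q_k(x)\le\|x\|_{\ell_p}$. Let $E_b$ be the completion for $\|\cdot\|$. The unit vectors $e_i$ form a $1$-unconditional basis of $E_b$, and $\|e_i\|\ge1$.

**LEMMA 3.** The space $E_b$ is isomorphic to a subspace of a quotient of $\ell_p(\ell_p\oplus\ell_{2p})$. In particular it is UMD.

PROOF. For finitely supported $x$, put
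$$N_k(x)=\inf\{\|y\|_{\ell_p}+\|\lambda_k^{-1/(2p)}z\|_{\ell_{2p}}:x=y+z\}.$$
This is the norm of $x$ in a quotient of $\ell_p\oplus_1\ell_{2p}$. It suffices to show that $N_k$ and $Q_k$ are equivalent uniformly in $k$.

The Cauchy–Schwarz inequality gives $Q_k(z)^p\le\sqrt2\,\|\lambda_k^{-1/(2p)}z\|_{\ell_{2p}}^p$. Hence $Q_k\le2N_k$.

Conversely, work on the finite support of $x$. The number $Q_k(x)^p$ is the value at $|x|^p$ of the support function of the intersection of a cube and an ellipsoid. That function is the infimal convolution of their support functions. So $|x|^p=u+v$ with
$$Q_k(x)^p=\|u\|_{\ell_1}+\sqrt2\,\|\lambda_k^{-1/2}v\|_{\ell_2}.$$
Let $y$ be the restriction of $x$ to $\{|u|\ge|v|\}$ and let $z=x-y$. Then $|y|^p\le2|u|$ and $|z|^p\le2|v|$, so $N_k(x)\le4Q_k(x)$. □

The second half of the next proof is an equal-norm counterpart of Maurey's theorem that a lower $p$-estimate implies cotype $p$ when $p>2$; see [11, §1.f].

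**LEMMA 4.** We have $K_p(E_b)\le c_pb^{1/p}$, where $c_p=40\sum_{l\ge1}2^{-l(1-2/p)}$.

PROOF. It suffices to consider finitely supported vectors. We first treat disjointly supported ones.

Suppose that $y_1,\dots,y_n$ have disjoint supports contained in $[2n,\infty)$, and let $w_1,\dots,w_n\in W_k$. Let $w$ equal $w_j$ on the support of $y_j$ and $0$ elsewhere. Then $\sum\lambda_kw^2\le2n$. So the members of $\mathcal P_{k+1}$ with least element at least $2n$ together contribute at most $1$ to $\sum\lambda_{k+1}w^2$. At most one other member meets $[2n,\infty)$, and by (5.1) it contributes at most $1$. Thus $w\in W_{k+1}$. It follows that $Q_{k+1}(\sum y_j)^p\ge\sum Q_k(y_j)^p$, and therefore
$$\sum_j\|y_j\|^p\le b\Big\|\sum_jy_j\Big\|^p.$$

Now let $y_1,\dots,y_m$ be any disjointly supported vectors. If $m\ge3$, put $n=\lfloor m/3\rfloor\ge m/5$. Fewer than $2n$ of the supports meet $[1,2n)$, so at least $n$ of them lie in $[2n,\infty)$. Hence
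$$m\min_j\|y_j\|^p\le5b\Big\|\sum_jy_j\Big\|^p.$$
This also holds trivially for $m\le2$. Rearranging as in Lemma 1, we obtain
$$\sum_{j=1}^m\|y_j\|\le5b^{1/p}m^{1-1/p}\Big\|\sum_{j=1}^my_j\Big\|.\tag{5.2}$$

Next let $x_1,\dots,x_n$ be arbitrary, and put $x=(\sum_jx_j^2)^{1/2}$ coordinatewise. Khintchine's inequality, applied in each coordinate, and convexity of the norm give $\|x\|\le\sqrt2R(x_1,\dots,x_n)$. For $l\ge1$ put
$$S_{j,l}=\{i:2^{-l}x(i)<|x_j(i)|\le2^{1-l}x(i)\}.$$
Fix $l$. Each $i$ belongs to at most $4^l$ of these sets. Choose a random set $J\subset\{1,\dots,n\}$ by including each index independently with probability $\theta=4^{-l}/2$, and put
$$S'_j=S_{j,l}\setminus\bigcup_{h\in J\setminus\{j\}}S_{h,l}.$$
The sets $S'_j$, $j\in J$, are disjoint. The set $S'_j$ is independent of the event $j\in J$, and it contains each point of $S_{j,l}$ with probability at least $1/2$. Jensen's inequality and (5.2) yield
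$$\frac\theta2\sum_j\|x1_{S_{j,l}}\|\le\mathbb E\sum_{j\in J}\|x1_{S'_j}\|\le5b^{1/p}(\theta n)^{1-1/p}\|x\|.$$
Thus
$$\sum_j\|x1_{S_{j,l}}\|\le20\,b^{1/p}4^{l/p}n^{1-1/p}R(x_1,\dots,x_n).$$
Since $\|x_j\|\le\sum_l2^{1-l}\|x1_{S_{j,l}}\|$, we conclude that
$$n\min_j\|x_j\|\le\sum_j\|x_j\|\le c_pb^{1/p}n^{1-1/p}R(x_1,\dots,x_n).\quad\square$$

Let $D_k=[M,F_k(M))$ be the first member of $\mathcal P_k$, and put
$$z_k=\sum_{i\in D_k}\lambda_k(i)^{1/p}e_i.$$
This is a unit vector of $\ell_p$, but it is small in $E_b$.

**LEMMA 5.** We have $\|z_k\|\le2b^{-k/p}$.

PROOF. If $j<k$ and $w\in W_j$, then (5.1) and the Cauchy–Schwarz inequality give
$$\sum_{i\in D_k}\lambda_k(i)w(i)\le\Big(\sum_i\lambda_k(i)w(i)^2\Big)^{1/2}\le\sqrt2\,M^{(j-k)/2}\le\sqrt2\,(2b)^{j-k}.$$
If $j\ge k$, then $Q_j(z_k)\le1$. Therefore
$$\|z_k\|^p\le\sqrt2\,b^{-k}\sum_{j<k}2^{j-k}+\sum_{j\ge k}b^{-j}\le4b^{-k}.\quad\square$$

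**THEOREM 2.** Let $p>2$ and $K\ge2c_p$. There is a UMD space $E$ with a $1$-unconditional basis such that $K_p(E)\le K$ and
$$C_p(E,n)\ge\tfrac12(K/c_p)^{\alpha(n)-3}\quad\text{for all large }n.$$

PROOF. Take $E=E_b$ with $b=(K/c_p)^p$. By Lemmas 3 and 4, only the last inequality needs proof. For large $n$ put $k=\alpha(n)-3$. By (2.2), $D_k$ has at most $a_{k+2}\le n$ elements. The vectors $x_i=\lambda_k(i)^{1/p}e_i$, $i\in D_k$, satisfy $\sum\|x_i\|^p\ge1$ and $R(x_i:i\in D_k)=\|z_k\|$. Now apply Lemma 5. □

## 6 On the growth of radial functions on the whole space

We treat uniform convexity first, starting with the upper bound.

**THEOREM 3.** Let $p>2$ and let $E$ be a UMD space or a Banach lattice with property $(G_p)$. Then there are a constant $b>1$, an equivalent norm $\|\cdot\|_0$ and a function $\varphi$ such that $\varphi(\|\cdot\|_0)$ is uniformly convex on $E$ and
$$0\le\varphi(t)\le t^pb^{\alpha(t)}\quad(t\ge0).$$

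PROOF. Let $f$ and $C$ be as in $(G_p)$, and let $\eta$ correspond to $\varepsilon=2$ in the definition of uniform convexity. If $\|x_i\|\ge1$ for all $i$, then averaging over one sign at a time gives
$$f(0)+n\eta\le\mathbb Ef\Big(\sum_ir_ix_i\Big)\le C\Big(1+\mathbb E\Big\|\sum_ir_ix_i\Big\|^p\Big).$$
Since $R(x_1,\dots,x_n)\ge1$, Kahane's inequality yields $n\le C'R(x_1,\dots,x_n)^p$, with $C'$ independent of the family. Thus $K_p(E)<\infty$.

Take $b$ and $g$ from Theorem 1. The function $g$ is nondecreasing and $E$ is superreflexive, so Proposition 2 provides an equivalent norm $\|\cdot\|_0$ with $\delta(\varepsilon)\ge c\,g(c\varepsilon)$ for $0<\varepsilon\le1$. For fixed $\varepsilon>0$ and large $t$ we have $(t/(c\varepsilon))^p\le2^t$. Hence, by (2.1),
$$\delta(\varepsilon/t)\ge c\,(c\varepsilon/t)^p\,b^{-\alpha(t)-1}.$$
Put
$$\varphi(t)=\int_0^tps^{p-1}b^{\alpha(s)}\,ds.$$
Then $\varphi(t)\le t^pb^{\alpha(t)}$ and $t\varphi'_+(t)\ge pt^pb^{\alpha(t)}$. Since $\varphi(t)-t^p$ is convex, $\varphi$ is uniformly convex on $[0,\infty)$. Proposition 1 completes the proof. □

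To verify $(G_p)$ for our examples, we adapt the martingale infimum used by Pisier [14].

**LEMMA 6.** Let $E$ be a UMD space with $K=K_p(E)<\infty$. Then there is a continuous uniformly convex function $f$ on $E$ with $0\le f(x)\le\|x\|^p$.

PROOF. Consider finite martingales $X=(X_0,\dots,X_n)$ in $E$ such that $X_j$ is a function of $r_1,\dots,r_j$. Let $N(X)$ be the random number of indices $j$ with $\|X_j-X_{j-1}\|\ge1$. At every sample point,
$$N(X)\le K^pR(X_1-X_0,\dots,X_n-X_{n-1})^p.$$
Jensen's inequality and the UMD property give
$$\mathbb EN(X)\le(K\beta)^p\,\mathbb E\|X_n-X_0\|^p\le(2K\beta)^p\,\mathbb E\|X_n\|^p.$$
Put $c=(2K\beta)^{-p}$ and
$$h(x)=\inf\{\mathbb E\|X_n\|^p-c\,\mathbb EN(X):n\ge0,\ X_0=x\}.$$
Then $0\le h(x)\le\|x\|^p$.

Given martingales starting at $x$ and at $y$, extend them by zero differences to a common length. Form a martingale that starts at $(x+y)/2$, moves to $x$ or $y$ with equal probability, and then follows the corresponding martingale. This shows that $h$ is midpoint convex, and that
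$$h\Big(\frac{x+y}2\Big)\le\frac{h(x)+h(y)}2-c\quad\text{if }\|x-y\|\ge2.$$
Now put
$$f(x)=\sum_{j\ge1}2^{-j(p+1)}h(2^jx).$$
Then $0\le f(x)\le\|x\|^p$. Being midpoint convex and locally bounded, $f$ is convex and continuous. If $\|x-y\|\ge2^{1-j}$, its midpoint inequality holds with a gap of at least $c2^{-j(p+1)}$. □

**THEOREM 4.** Let $p>2$ and $b\ge2$. The UMD space $E_b$ has property $(G_p)$. If $\|\cdot\|_0$ is an equivalent norm on $E_b$ and $\varphi:[0,\infty)\to[0,\infty)$ is such that $\varphi(\|\cdot\|_0)$ is uniformly convex, then there is $c>0$ with
$$\sup_{1\le t\le T}\frac{\varphi(t)}{t^p}\ge c\,b^{\alpha(T)}\quad\text{for all large }T.$$

PROOF. Property $(G_p)$ follows from Lemmas 3, 4 and 6.

Denote the supremum by $\Lambda(T)$, and let $\delta$ be the modulus of $\|\cdot\|_0$. Restriction to a line through the origin shows that $\varphi$ is convex and nondecreasing. In particular $t\varphi'_+(t)\le\varphi(2t)$. By Proposition 1 there are $c_1>0$ and $\varepsilon_0\in(0,1]$ such that
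$$c_1\varepsilon^p\le\Lambda(2/\varepsilon)\,\delta(\varepsilon)\quad(0<\varepsilon\le\varepsilon_0).\tag{6.1}$$
Choose $d\ge1$ with $d^{-1}\|x\|\le\|x\|_0\le d\|x\|$. Put $\gamma=\varepsilon_0/(2d)$ and
$$x_i=\gamma b^{k/p}\lambda_k(i)^{1/p}e_i\quad(i\in D_k).$$
By Lemma 5, every signed sum of any subfamily has $\|\cdot\|_0$-norm at most $\varepsilon_0$. By (5.1), (2.2) and (2.1), for large $k$ we have
$$\sum_i\|x_i\|_0^p\ge(\gamma/d)^pb^k,\qquad\frac2{\|x_i\|_0}\le\frac{2d}\gamma\,a_{k+2}^{\,k}\le2^{a_{k+2}}\le a_{k+3}.\tag{6.2}$$

We now use Kadec's classical choice of signs. Take $s_{M-1}$ with $\|s_{M-1}\|_0=1$. For $i\in D_k$ in increasing order, let $s_i$ be whichever of $s_{i-1}\pm x_i$ has the larger $\|\cdot\|_0$-norm. Then $1\le\|s_{i-1}\|_0\le\|s_i\|_0\le2$. The two vectors $(s_{i-1}\pm x_i)/\|s_i\|_0$ lie in the unit ball, at distance at least $\|x_i\|_0$. Hence
$$\delta(\|x_i\|_0)\le1-\frac{\|s_{i-1}\|_0}{\|s_i\|_0}\le\|s_i\|_0-\|s_{i-1}\|_0,$$
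and so $\sum_i\delta(\|x_i\|_0)\le1$.

Together with (6.1) and (6.2), this gives $\Lambda(a_{k+3})\ge c_1(\gamma/d)^pb^k$. For large $T$, take $k=\alpha(T)-4$. Then $a_{k+3}\le T$, and the result follows. □

Theorems 3 and 4 give an exact criterion.

**THEOREM 5.** Let $p>2$ and let $L:[1,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.

(i) $\log L(t)/\alpha(t)\to\infty$ as $t\to\infty$.

(ii) For every UMD space or Banach lattice with property $(G_p)$, there are an equivalent norm $\|\cdot\|_0$ and $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(\|\cdot\|_0)$ is uniformly convex and $\varphi(t)=O(t^pL(t))$ as $t\to\infty$.

(iii) Assertion (ii) holds for UMD spaces with a $1$-unconditional basis.

PROOF. (i) ⇒ (ii). For every $b>1$ we have $b^{\alpha(t)}\le L(t)$ eventually, so Theorem 3 applies.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Apply (iii) to $E_b$. Since $L$ is nondecreasing, Theorem 4 gives $L(T)\ge c\,b^{\alpha(T)}$ for some $c>0$ and all large $T$. Hence $\liminf\log L(T)/\alpha(T)\ge\log b$, and $b\ge2$ is arbitrary. □

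REMARK. On $E_b$, the growth in Theorem 3 cannot be obtained from [16, Theorem 7], for any equivalent norm. That theorem assumes that $\varphi\ge0$ is uniformly convex, $\varphi(0)=0$, $\delta\ge c\varphi$ on $[0,2]$, and
$$\liminf_{s\to\infty,\ t\downarrow0}\big(\varphi(t)\varphi(s)-\varphi(ts)\big)\ge0.$$
Suppose in addition that $\varphi(s)\le s^{p+o(1)}$ as $s\to\infty$. For every sufficiently small $t$ and all large $n$, we have $\varphi(t)\varphi(t^{-n})\ge\varphi(t^{1-n})-1$. Since $\varphi(t^{-n})\to\infty$, comparison of the ratio and root tests gives
$$\varphi(t)\ge\limsup_n\frac{\varphi(t^{1-n})}{\varphi(t^{-n})}\ge t^p.$$
Then $\delta$ has power type $p$, so the $p$-th power of the norm is uniformly convex. This contradicts Theorem 4.

We finish with the corresponding result for uniform smoothness.

**THEOREM 6.** Let $1<q<2$ and let $L:[1,\infty)\to[1,\infty)$ be nondecreasing. The following are equivalent.

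(i) $\log L(t)/\alpha(t)\to\infty$ as $t\to\infty$.

(ii) Let $E$ be any UMD space or Banach lattice carrying a uniformly smooth convex function $f$ with $f(x)\ge c\|x\|^q-C$ for some $c,C>0$. Then there are an equivalent norm $\|\cdot\|_0$ and a convex $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ such that $\psi(\|\cdot\|_0)$ is uniformly smooth and
$$\liminf_{t\to\infty}\frac{\psi(t)L(t)}{t^q}>0.$$

(iii) Assertion (ii) holds for UMD spaces with a $1$-unconditional basis.

PROOF. Put $p=q/(q-1)>2$.

(i) ⇒ (ii). By Proposition 3, the function $f^\#$ shows that $E^\#$ has property $(G_p)$. In particular $E$ is reflexive. Since $E^\#$ is a UMD space or a Banach lattice, Theorem 3 gives $b$, $\varphi$ and an equivalent norm on $E^\#$. This norm is dual to an equivalent norm $\|\cdot\|_0$ on $E$.

The conjugate of the resulting radial function is $\psi(\|\cdot\|_0)$, where $\psi(t)=\sup_{s\ge0}(st-\varphi(s))$. It is finite and uniformly smooth by Proposition 3. For $t\ge1$, take $s=(t/(2b^{\alpha(t)}))^{q-1}\le t$. Then $\varphi(s)\le s^pb^{\alpha(t)}=st/2$, so
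$$\psi(t)\ge\frac{st}2\ge\frac{t^q}{4b^{\alpha(t)}}.$$
Now (i) gives (ii).

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that (i) fails. Then there are $B\ge2$ and $T_n\to\infty$ with $L(T_n)\le B^{\alpha(T_n)}$. Put $b=B^p$. The space $E_b^\#$ is UMD and has a $1$-unconditional basis. The conjugate of the function in Lemma 6 is uniformly smooth on $E_b^\#$ and is bounded below by $c\|\cdot\|^q$ for some $c>0$.

So (iii) gives an equivalent norm on $E_b^\#$ and a function $\psi$ with $\psi(t)\ge t^q/(CL(t))$ for $t\ge t_0$, for some $C$ and $t_0$. Put
$$\Lambda_n=CB^{\alpha(T_n)},\qquad S_n=T_n^{q-1}/\Lambda_n,\qquad\varphi(s)=\sup_{t\ge0}(st-\psi(t)).$$
Since $\Lambda_n=T_n^{o(1)}$, we have $S_n\to\infty$. By (2.1), $\alpha(T_n)\le\alpha(S_n)+1$ for large $n$.

We have $\psi(t)\ge t^q/\Lambda_n$ on $[t_0,T_n]$. Convexity and $\psi(0)=0$ give $\psi(t)\ge S_nt$ for $t\ge T_n$. Therefore
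$$\varphi(s)\le t_0s+\Lambda_n^{p-1}s^p\quad(0\le s\le S_n).$$
In particular $\varphi$ is finite everywhere. By Proposition 3, its composition with the dual norm on $E_b$ is uniformly convex. Theorem 4 now yields, for some $c'>0$ and all large $n$,
$$c'B^{p\alpha(S_n)}\le t_0+(CB)^{p-1}B^{(p-1)\alpha(S_n)}.$$
This is impossible, because $\alpha(S_n)\to\infty$. □
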